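# THE COMPLETELY INDEXABLE FAMILIES OF RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2006 Glazebrook, Ruiz-Hernandez and Kirkbride proved the indexability of restless bandits which model machine maintenance, switching costs and reward replenishment. The transition laws of all three models turn out to have a stronger property: any number of independent copies, operated together as one bandit, is indexable whatever the rewards. We determine all laws with this property. Let $A$ and $B$ be the active and passive transition matrices on a countable state space, and let the discount rate exceed $\beta^*=0.6823\ldots$, the real root of $\beta^3+\beta=1$. The property then holds if and only if $BA=A$, or $AB=B$, or $AB=BA$, or both $ABB=B$ and $BAA=A$. The constant $\beta^*$ is best possible. If the nearest of the four conditions is missed by $\varepsilon$, then $O(\varepsilon^{-2})$ copies suffice to destroy indexability, regardless of the number of states. This order is also best possible.

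*Keywords:* Indexability; machine maintenance; monoid; multicomponent system; restless bandit; switching cost; Whittle index

2020 Mathematics Subject Classification: Primary 90C40. Secondary 90B25; 90C39; 20M05

## 1. Introduction

Gittins (1979) showed that a discounted allocation problem is solved by a priority index when projects change state only while they are being worked on. Whittle (1988) extended the index to *restless bandits*, which move under both the active and the passive action. His index exists only for bandits which are *indexable*, and he asked for simple conditions which guarantee this.

Several are now available. Niño-Mora (2001), (2002) gave conditions based on partial conservation laws and the positivity of marginal workloads. Glazebrook *et al.* (2002) treated bandits whose passive evolution is a slowed version of the active one. Akbarzadeh and Mahajan (2022) proved indexability when the active action restarts the bandit from a fixed distribution, when the two transition matrices are close, and when the discount rate is below $\frac12$. See Niño-Mora (2023) for a survey. These conditions are sufficient only, and give no indication of which further families remain to be found.

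Our starting point is the work of Glazebrook *et al.* (2006), who used Gittins indices to analyse three models. In the first, activity returns a machine to its pristine state. In the second, a project pays a cost whenever it is switched on. In the third, passivity replenishes a depleted project. Write $A$ and $B$ for the active and passive transition matrices. Although the three analyses are separate, the first two models both satisfy $BA=A$, and the third satisfies $AB=B$. We shall see that these identities alone account for indexability.

An identity of this kind is inherited by a bandit built from independent components which always receive the same action, such as a machine whose parts are all serviced in one visit. Hence the three models remain indexable when any number of copies are assembled in this way, with arbitrary joint rewards. We call such transition laws *completely indexable*, and ask which laws have this property. The question appears to be new. The nearest result we know of is that of Ding *et al.* (2026), who show that indexability survives the addition of a frozen coordinate which rescales rewards. The formulation is analogous to tensor-stable positivity of linear maps (Müller-Hermes *et al.* (2016)).

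Our main result is that, for every discount rate above $\beta^*=0.6823\ldots$, there are exactly four completely indexable families. The proof that they are indexable is short, and the substance of the paper is the converse. One consequence is that no system of identities between products of $A$ and $B$ guarantees indexability unless it implies one of our four.

Section 2 contains the definitions and a test for indexability. In Section 3 we introduce the four families and prove that they, and all laws sufficiently near them, are indexable. The converse is proved in Section 4, with a bound on the number of components needed. Section 5 shows that the critical discount rate and the bounds are sharp, and identifies the laws which are completely indexable at some rate above $\frac12$.

## 2. Assemblies of restless bandits and complete indexability

Indexability is a property of one bandit, which we specify as follows.

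(i) The state space $\Omega$ is countable. At each epoch $t=0,1,\ldots$ either action $a$ (active) or action $b$ (passive) is taken.

(ii) The state moves according to the stochastic matrix $A$ under $a$ and $B$ under $b$. We call $(A,B)$ the *law* of the bandit.

(iii) The expected one-step rewards are bounded functions $R^a,R^b\colon\Omega\to\mathbb R$, discounted at rate $\beta\in(0,1)$.

If a subsidy $W\in\mathbb R$ is paid at each passive epoch, the value function $V=V(\cdot,W)$ is the unique bounded solution of
$$V=\max\{R^a+\beta AV,\ R^b+W+\beta BV\}.\tag{1}$$
A stationary policy is optimal from all initial states if and only if it always chooses a maximising action in (1) (Puterman (1994)). Put
$$\Delta(\cdot,W)=R^a-R^b-W+\beta(A-B)V(\cdot,W).$$

**Definition 1.** The bandit is *indexable* if the passive set $\Pi(W)=\{x:\Delta(x,W)\le0\}$ is nondecreasing in $W$.

**Definition 2.** The *assembly* of laws $(A_i,B_i)$, $1\le i\le n$, is the law $(A_1\otimes\cdots\otimes A_n,\ B_1\otimes\cdots\otimes B_n)$ on the product of their state spaces. A law is *completely indexable* at rate $\beta$ if, for every $n\ge1$, the assembly of $n$ copies of it is indexable for all bounded rewards.

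Rewards for an assembly of copies are *symmetric* if they depend only on the action and on the number of components in each state.

For a finite word $h$ in the letters $a$ and $b$, let $M(h)$ be the corresponding product of matrices. For example, $M(ba)=BA$ describes a passive step followed by an active one. The rows of $M(h)$ for an assembly are product measures whose marginals are rows of the component matrices. An identity $M(h)=M(h')$ therefore holds for an assembly if and only if it holds for every component. We use the norm $\|M\|=\sup_x\sum_y|M(x,y)|$, which is not increased by multiplication on either side by a stochastic matrix.

We identify a stationary policy with the set $S\subseteq\Omega$ on which it is active. Let $w^S(x)$ be the expected discounted number of active epochs under $S$ from state $x$. The *marginal workload* of Niño-Mora (2001), (2002) is
$$g^S=\mathbf 1+\beta(A-B)w^S.\tag{2}$$
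It is the extra work done by taking $a$ rather than $b$ at epoch 0, when $S$ is followed thereafter. The following lemma is a form of his marginal workload test, with an elementary converse.

**Lemma 1.** (a) *If $g^S\ge0$ for every $S$, then the bandit is indexable for all bounded rewards.*

(b) *If $g^S(z)<0$ for some $S$ and $z$, then it is nonindexable for some rewards with values in $\{0,1\}$.*

*Proof.* (a) Each $V(x,\cdot)$ is Lipschitz with constant $(1-\beta)^{-1}$. For almost every $W$, therefore, all of these functions are differentiable at $W$. Fix such a $W$ and an optimal policy $S$. The value of $S$ is an affine function of the subsidy which lies below $V(x,\cdot)$ and touches it at $W$. Hence $\partial V/\partial W=(1-\beta)^{-1}-w^S$, and dominated convergence gives $\partial\Delta/\partial W=-g^S\le0$. Being Lipschitz, $\Delta(x,\cdot)$ is nonincreasing.

(b) Outside $z$, let the action prescribed by $S$ earn 1 and the other action earn 0. In $z$, let both earn 1. Then $V(\cdot,0)$ is constant, $\Delta(z,0)=0$, and $\Delta(x,0)=\pm1$ for $x\ne z$. Take $0<W<1-\beta$. Since $|\Delta(x,W)-\Delta(x,0)|\le W/(1-\beta)<1$, the actions prescribed by $S$ remain optimal outside $z$.

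Let $S_+=S\cup\{z\}$ and $S_-=S\setminus\{z\}$, with transition matrices $P_\pm$. The policy evaluation equations give
$$(I-\beta P_\mp)(w^{S_+}-w^{S_-})=g^{S_\pm}(z)\mathbf 1_{\{z\}}.$$
One of $S_\pm$ is $S$, and $(I-\beta P_\mp)^{-1}$ has positive diagonal, so $w^{S_+}(z)<w^{S_-}(z)$. The value of $S_\pm$ is $(1+W)/(1-\beta)-Ww^{S_\pm}$, so $S_-$ is not optimal. Thus $z\notin\Pi(W)$, although $z\in\Pi(0)$. ∎

## 3. Four indexable families

Consider the following families of laws:
$$\begin{aligned}
&\mathcal F_1:\ BA=A, &\qquad &\mathcal F_2:\ AB=B,\\
&\mathcal F_3:\ AB=BA, &&\mathcal F_4:\ ABB=B\ \text{ and }\ BAA=A.
\end{aligned}\tag{3}$$
Each is closed under assembly.

**Remark 1.** A. In the maintenance model of Glazebrook *et al.* (2006) all rows of $A$ are equal, so the law is in $\mathcal F_1$. The same is true of the controlled restarts of Akbarzadeh and Mahajan (2022). In the switching cost model, passivity alters only the record of the previous action, which the active transition ignores. That law is also in $\mathcal F_1$, with or without tear-down costs. (We do not consider the variants with switching times or losses.) In the replenishment model all rows of $B$ are equal, so the law is in $\mathcal F_2$.

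B. Gittins' bandits have $B=I$ and belong to $\mathcal F_1\cap\mathcal F_3$. An example in $\mathcal F_4$ has $\Omega=\mathbb Z\times\{a,b\}$. The first coordinate is a level which activity raises by one and passivity lowers by one, and the second records the previous action.

C. No family is contained in the union of the others. The last example lies in $\mathcal F_4$ only. On $\mathbb N$, the deterministic law $a\colon x\mapsto0$, $b\colon x\mapsto x+1$ lies in $\mathcal F_1$ only, and its mirror image lies in $\mathcal F_2$ only. The law in which both actions send $x$ to $x+1$ lies in $\mathcal F_3$ only.

We measure the failure of (3) by the *defect*
$$\varepsilon(A,B)=\min\Big\{\|BA-A\|,\ \|AB-B\|,\ \|AB-BA\|,\ \max\big(\|ABB-B\|,\|BAA-A\|\big)\Big\}.\tag{4}$$
The next proof finds an approximate common left multiple of $I-\beta A$ and $I-\beta B$. It is in the spirit of the hidden Minkowski factorisations used in parametric linear complementarity by Pang and Chandrasekaran (1985).

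**Theorem 1.** (Indexability.) *A law with defect $\varepsilon\le(1-\beta)^2$ is indexable for all bounded rewards. So is the assembly of $n$ copies of it, provided that $n\varepsilon\le(1-\beta)^2$. In particular, every member of the four families is completely indexable at every discount rate.*

*Proof.* Choose a family which attains the minimum in (4), and define nonnegative matrices $X$ and $Y$ by the table below. Direct multiplication gives the last column, in which
$$E=(I-X)(I-\beta A)-(I-Y)(I-\beta B).$$

| Family | $X$ | $Y$ | $E$ |
|---|---|---|---|
| $\mathcal F_1$ | $\beta B$ | $\beta(1-\beta)A(I-\beta B)^{-1}$ | $\beta^2(BA-A)$ |
| $\mathcal F_2$ | $\beta(1-\beta)B(I-\beta A)^{-1}$ | $\beta A$ | $\beta^2(B-AB)$ |
| $\mathcal F_3$ | $\beta B$ | $\beta A$ | $\beta^2(BA-AB)$ |
| $\mathcal F_4$ | $\dfrac{\beta B+\beta^2BA}{1+\beta^2}$ | $\dfrac{\beta A+\beta^2AB}{1+\beta^2}$ | $\dfrac{\beta^3\{(BAA-A)-(ABB-B)\}}{1+\beta^2}$ |

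In every case $X\mathbf 1=\rho\mathbf 1$ with $1-\rho\ge(1-\beta)/2$. Also $E\mathbf 1=0$ and $\|E\|\le\beta^2\varepsilon$.

Fix $S$, write $w=w^S$ and $g=g^S$, and let $D$ be the diagonal matrix with diagonal $\mathbf 1_S$. By (2) and policy evaluation,
$$(I-\beta B)w=Dg,\qquad (I-\beta A)w=\mathbf 1-(I-D)g.$$
Substituting these into $Ew$ gives
$$g=(1-\rho)\mathbf 1-Ew+X(I-D)g+YDg.\tag{5}$$
Since $E\mathbf 1=0$ and $0\le w\le(1-\beta)^{-1}$, we have
$$|Ew|\le\frac{\|E\|}{2(1-\beta)}\le\frac{\beta^2(1-\beta)}2.$$
It follows from (5) that if $g\ge0$, then $g\ge(1-\beta)(1-\beta^2)/2$. Hence $\inf_xg(x)\ne0$.

The hypothesis on $\varepsilon$ persists at all smaller discount rates, and so does this conclusion. For fixed $S$, the quantity $\inf_xg(x)$ is continuous in the discount rate and equals 1 at rate 0. It is therefore positive at $\beta$, and Lemma 1(a) applies.

Finally, $\|M^{\otimes n}-N^{\otimes n}\|\le n\|M-N\|$ for stochastic $M$ and $N$. The assembly of $n$ copies thus has defect at most $n\varepsilon$. ∎

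## 4. There are no other families

Let $\beta^*$ be the real root of $\beta^3+\beta=1$. The idea of the converse is that the state of a large assembly reveals, with high probability, the matrix $M(h)$ of the actions $h$ taken so far. A stationary policy can then respond to this matrix, and the assembly imitates a deterministic bandit whose states are the products of $A$ and $B$. We analyse such deterministic bandits first.

A *fork* is a pair of infinite action sequences $u=u_0u_1\cdots$ and $v=v_0v_1\cdots$ with $u_0=a$ and $v_0=b$. Its marginal workload is
$$\Gamma(u,v)=\sum_{t\ge0}\beta^t\{1(u_t=a)-1(v_t=a)\}.$$
A *history* of the fork is a nonempty finite prefix of $u$ or $v$. It is *active* if the next letter of that sequence is $a$, and *passive* otherwise. Since $u_0\ne v_0$, this is unambiguous.

### 4.1. Deterministic bandits on monoids

In this subsection $a$ and $b$ also denote two elements of an arbitrary monoid, and (3) is read with $a,b$ in place of $A,B$.

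**Lemma 2.** (a) *If $abb=b$ and $ba^k=a$ for some $k\ge2$, then $baa=a$.*

(b) *If $abb=b$ and $baa=ab$, then $ab=b$.*

(c) *If $abb=ba$ and $baa=ab$, then $ab=ba$.*

*Proof.* (a) We have $aba=ab(ba^k)=ba^k=a$. Hence $a^2=a(ba^k)=(aba)a^{k-1}=a^k$, and so $baa=ba^k=a$.

(b) We have $b=(ab)b=baab$, whence $bb=ba(abb)=bab$. Therefore
$$b=a(bb)=abab=ab(baa)=baa=ab.$$

(c) The first relation gives $b^ma=ab^{2m}$ for all $m$. Thus $ab=(ba)a=ab^2a=a^2b^4$, and
$$aba=a^2b^4a=a^3b^8=a(a^2b^4)b^4=a^2b^5=ab^2=ba.$$
The hypotheses are symmetric in $a$ and $b$, so also $bab=ab$. Next, $aab=a(baa)=(aba)a=baa=ab$. Finally,
$$ab=b(ab)=b(aab)=(baa)b=abb=ba.\qquad∎$$

**Lemma 3.** *Let $\beta>\beta^*$, and suppose that $a$ and $b$ satisfy none of the four conditions in (3). Then there is a fork with $\Gamma<0$ in which no active history has the same product as a passive history.*

*Proof.* Put $p_i=ab^i$ and $q_i=ba^i$ for $i\ge0$. For $2\le j,k\le\infty$, call $(j,k)$ *separated* if $\{p_i:i<j\}$ and $\{q_i:i<k\}$ are disjoint. The pair $(2,2)$ is separated, because each of $a=b$, $a=ba$, $ab=b$ and $ab=ba$ implies a condition in (3). Take the largest $j$ for which $(j,2)$ is separated, and then the largest $k$ for which $(j,k)$ is separated.

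Generate $u$ and $v$ from their first letters by choosing $a$ precisely when the product so far lies in $\{q_i:i<k\}$. Active and passive histories then have different products, and it remains to bound $\Gamma$.

If $j=\infty$, then $u=abbb\cdots$ and $v$ begins with $baa$. If $k=\infty$, then $v=baaa\cdots$ and $u$ begins with $abb$. In both cases $\Gamma\le1-\beta-\beta^2<0$.

Suppose that $j$ and $k$ are finite. By maximality,
$$p_j=q_{k-s},\qquad q_k=p_{j-r}\tag{6}$$
for some $1\le s\le k$ and $1\le r\le j$. Thus $u=ab^j(a^sb^r)^\infty$ and $v=ba^k(b^ra^s)^\infty$. Summing geometric series gives $(1-\beta)\Gamma=1-2\beta+\beta\Phi$, where
$$\Phi=\frac{\beta^j(1-\beta^s)+\beta^k(1-\beta^r)}{1-\beta^{r+s}}
=\beta^j+\frac{(1-\beta^r)(\beta^k-\beta^{j+s})}{1-\beta^{r+s}}.\tag{7}$$
We shall prove that
$$\Phi\le\frac{\beta^2+\beta^3}{1+\beta^2}=\beta^2+\frac{\beta^3(1-\beta)}{1+\beta^2}.\tag{8}$$
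This suffices, since it gives
$$\Gamma\le\frac{1-\beta-\beta^3}{1+\beta^2}<0.$$
The hypotheses, the relations (6) and the value of $\Phi$ are unchanged when $(a,j,r)$ and $(b,k,s)$ are interchanged. We may therefore assume that $j\le k$. Note that $(1-\beta^r)/(1-\beta^{r+s})$ increases with $r$.

*Case 1: $j\ge3$.* Put $c=\beta^j$ and $y=\beta^s$. Since $\beta^k\le\min(c,y)$ and $r\le j$, (7) gives
$$\Phi\le c+(1-c)\frac{\min(c,y)-cy}{1-cy}.$$
The last fraction increases with $y$ on $(0,c]$ and decreases on $[c,1)$. Hence
$$\Phi\le\frac{2c}{1+c}\le\frac{2\beta^3}{1+\beta^3}\le\frac{\beta^2+\beta^3}{1+\beta^2}.$$
The last inequality is equivalent to $(1-\beta)(1-\beta^3)\ge0$.

*Case 2: $j=2$.* Here $r\in\{1,2\}$. If $(r,s)=(2,k)$, then (6) reads $abb=b$, $ba^k=a$, and Lemma 2(a) gives the fourth condition in (3). This is excluded.

If $k=2$, the remaining possibilities for $(r,s)$ are $(1,2)$, $(2,1)$ and $(1,1)$. They are excluded, respectively, by Lemma 2(b), by its mirror image, and by Lemma 2(c). Thus $k\ge3$.

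If $s\le k-2$, then $\Phi\le\beta^2$ by (7). Otherwise $s=k-1$ or $(r,s)=(1,k)$. In both cases (7) gives
$$\Phi-\beta^2\le\frac{\beta^k(1-\beta)(1-\beta^2)}{1-\beta^{k+1}}\le\frac{\beta^3(1-\beta)}{1+\beta^2}.$$
This proves (8). ∎

### 4.2. Large assemblies

We next realise a given fork, up to a small error, by a stationary policy for an assembly.

**Lemma 4.** *Let $(u,v)$ be a fork with $\Gamma<0$. There are constants $T$ and $C$, depending only on the fork and $\beta$, with the following property. Suppose that a law satisfies $\|M(h)-M(h')\|>\delta>0$ for every active history $h$ and passive history $h'$ of length at most $T$. Then, for every $n\ge C\delta^{-2}$, the assembly of $n$ copies is nonindexable for some symmetric rewards with values in $\{0,1\}$.*

*Proof.* Histories of both kinds exist, since otherwise $\Gamma=1$. Choose $T$ so that both kinds occur with length at most $T$, and so that $2\beta^{T+1}/(1-\beta)<|\Gamma|/2$. Henceforth all histories have length at most $T$. List all pairs consisting of an active and a passive history as $(h_i,h_i')$, $1\le i\le J$. Put $D_i=M(h_i)-M(h_i')$ and $K=J(J+1)$. Note that $\delta<2$.

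We first find one initial distribution which distinguishes all these pairs. Choose $x_i$ so that row $x_i$ of $D_i$ has $\ell^1$ norm greater than $\delta$. Let $\mu=\sum_lm_le_{x_l}$, where $e_x$ is a unit row vector and $m_1,\ldots,m_J$ are independent and uniform on $\{1,\ldots,J+1\}$. Given the other coefficients, at most one value of $m_i$ makes $\|\mu D_i\|_1\le\delta/2$. By a union bound, some choice of coefficients has $\|\mu D_i\|_1>\delta/2$ for every $i$.

Normalise this $\mu$ to a probability vector $\nu$. The entries of $\nu D_i$ sum to zero, so there are sets $E_i\subseteq\Omega$ with
$$\nu M(h_i)(E_i)-\nu M(h_i')(E_i)>\frac{\delta}{4K}.$$
Let $\theta_i$ be the average of these two probabilities, and let $N_i(\boldsymbol x)$ count the components of $\boldsymbol x\in\Omega^n$ which lie in $E_i$. Define
$$S=\bigcup_{h\text{ active}}\ \bigcap_{i:\,h_i=h}\{\boldsymbol x:N_i(\boldsymbol x)>n\theta_i\}.$$
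Choose $\boldsymbol z\in\Omega^n$ with all components in the support of $\nu$, and with the number in each state $x$ differing from $n\nu(x)$ by at most 1.

Apply the actions of a history $h$ from $\boldsymbol z$. The resulting $N_i$ is a sum of $n$ independent indicators. Its variance is at most $n/4$, and its mean is within $J$ of $n\nu M(h)(E_i)$. Take $C\ge32KJ$, so that $n\delta\ge16KJ$. The mean then exceeds $n\theta_i$ by at least $n\delta/(16K)$ if $h=h_i$, and falls short of it by at least that amount if $h=h_i'$.

By Chebyshev's inequality, each such count falls on the wrong side of its threshold with probability at most $64K^2/C$. If none does, the resulting state lies in $S$ when $h$ is active. It lies outside $S$ when $h$ is passive, because $h$ is then paired with every active history. So $S$ prescribes the letter following $h$, except with probability at most $64JK^2/C$.

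Now take action $a$ in $\boldsymbol z$ and follow $S$ thereafter. The probability that the actions first depart from $u$ at a given epoch $t\in\{1,\ldots,T\}$ is at most $64JK^2/C$. They therefore agree with $u$ through epoch $T$, except with probability at most $\eta=64TJK^2/C$. The same holds for $b$ and $v$. Consequently,
$$g^S(\boldsymbol z)\le\Gamma+\frac{2(\eta+\beta^{T+1})}{1-\beta},$$
which is negative when $C$ is large enough.

The numbers of components in the various states themselves form a bandit with countable state space. Since $S$ depends only on these numbers, that bandit has the same negative marginal workload. Lemma 1(b) supplies rewards for which it is nonindexable. These are symmetric rewards for the assembly, with the same value functions. ∎

### 4.3. The classification

**Theorem 2.** (Loss of indexability.) *For every $\beta\in(\beta^*,1)$ there is a constant $C(\beta)$ with the following property. If a law has defect $\varepsilon>0$ and $n\ge C(\beta)\varepsilon^{-2}$, then the assembly of $n$ copies is nonindexable for some symmetric rewards with values in $\{0,1\}$.*

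*Proof.* Suppose that no such constant exists. Then there are laws $(A_m,B_m)$ with defects $\varepsilon_m>0$, and integers $n_m$ with $n_m\varepsilon_m^2\to\infty$, whose $n_m$-fold assemblies are indexable for all such rewards. Write $M_m(h)$ for their matrix products. There are countably many pairs of words, so we may pass to a subsequence along which
$$d(h,h')=\lim_m\frac{\|M_m(h)-M_m(h')\|}{\varepsilon_m}\in[0,\infty]$$
exists for all $h$ and $h'$.

The relation $d(h,h')=0$ is an equivalence relation. It is preserved when the same word is attached on the left or on the right of both $h$ and $h'$, since multiplication by a stochastic matrix does not increase the norm. Its classes therefore form a monoid. By (4), each of the four conditions in (3) contains an equation whose two sides have $d\ge1$. So the monoid satisfies none of them.

Lemma 3 now gives a fork with $\Gamma<0$ such that $d(h,h')>0$ whenever $h$ is active and $h'$ is passive. Take $T$ and $C$ for this fork from Lemma 4. Only finitely many histories have length at most $T$. Hence there is $\kappa>0$ such that, for all large $m$, the hypothesis of Lemma 4 holds for $(A_m,B_m)$ with $\delta=\kappa\varepsilon_m$. Eventually $n_m\ge C(\kappa\varepsilon_m)^{-2}$, and Lemma 4 gives a contradiction. ∎

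**Theorem 3.** (Classification.) *Let $\beta\in(\beta^*,1)$.*

(a) *A law is completely indexable at rate $\beta$ if and only if it belongs to one of $\mathcal F_1,\ldots,\mathcal F_4$. It is then completely indexable at every rate.*

(b) *Let $\mathcal C$ be a collection of laws. Every assembly of members of $\mathcal C$, with repetitions allowed, is indexable for all bounded rewards if and only if $\mathcal C$ is contained in a single $\mathcal F_i$.*

*Proof.* Part (a) follows from Theorems 1 and 2. Sufficiency in (b) follows from Theorem 1, because each family is closed under assembly. If $\mathcal C$ is contained in no family, choose for each $i$ a member of $\mathcal C$ outside $\mathcal F_i$. The assembly of these four laws belongs to no family. By (a), some assembly of copies of it is nonindexable, and this is an assembly of members of $\mathcal C$. ∎

The classification also answers a question which makes no mention of assemblies.

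**Corollary 1.** *Let $\beta\in(\beta^*,1)$, and let $\mathcal R$ be any set of equations between words in $a$ and $b$. Every bandit whose law satisfies $\mathcal R$ is indexable if and only if one of the four conditions in (3) holds in the monoid presented by $\mathcal R$.*

*Proof.* Sufficiency follows from Theorem 1. Conversely, the laws satisfying $\mathcal R$ are closed under assembly, so by Theorem 3(b) they lie in one family. One of these laws is the action of the presented monoid on itself by right multiplication. Evaluating the equations of that family at the identity element gives the result. ∎

**Remark 2.** The constant $C(\beta)$ does not depend on the state space, but its proof gives no numerical value. The rewards in Theorem 2 need not be sums of rewards of individual components. Theorem 1 covers such additive rewards, but we do not determine which further laws become admissible when only they are allowed.

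## 5. Sharpness and examples

### 5.1. The critical discount rate

Take $\Omega=\mathbb Z_2\times\mathbb Z_3$, with deterministic transitions
$$a\colon(i,c)\mapsto(i+1,c+1),\qquad b\colon(i,c)\mapsto(i+1,0).\tag{9}$$
This is a three-state project, reset by passivity, in an environment which alternates between two phases. The words $ab$, $ba$ and $baa$ send $(i,c)$ to $(i,0)$, $(i,1)$ and $(i+1,2)$, respectively. The law therefore belongs to none of the four families.

**Theorem 4.** (Sharpness of $\beta^*$.) *The law (9) is completely indexable if and only if $\beta\le\beta^*$.*

*Proof.* Necessity follows from Theorem 3. Let $\beta\le\beta^*$, and fix an assembly of copies, a policy $S$ and an initial state $\boldsymbol z$. Let $\boldsymbol y_t$ be obtained from $\boldsymbol z$ by adding $t$ to every first coordinate and setting every second coordinate to 0. Subscripts are read modulo 2. Whatever the earlier actions, passivity at epoch $t-1$ leads to $\boldsymbol y_t$. Put
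$$H_t=1+\beta\{(1-\beta)^{-1}-w^S(\boldsymbol y_t)\}\ge1.$$
This is the discounted number of passive epochs when a passive step into $\boldsymbol y_t$ is followed by $S$.

Starting from $\boldsymbol z$ with $b$, the discounted number of passive epochs is $H_1$. Starting with $a$, it is $\beta^lH_{l+1}$, where $l\ge1$ is the first passive epoch, or 0 if there is none. The difference is $g^S(\boldsymbol z)$. By Lemma 1(a) it suffices to prove that $H_1\ge\beta H_0$, and we may suppose that $H_0>H_1$.

Let $m_t$ be the number of consecutive active steps which $S$ takes from $\boldsymbol y_t$. Then
$$H_t=1+\beta^{m_t+1}H_{t+m_t+1},$$
with $H_t=1$ if $m_t=\infty$. Three active steps take $\boldsymbol y_1$ to $\boldsymbol y_0$, so either $m_1\le2$ or $m_1=m_0+3$.

If $m_0\ge2$, then $H_0\le1+\beta^3H_0$. Hence $\beta H_0\le\beta/(1-\beta^3)\le1\le H_1$.

If $m_0=1$, then $H_0=(1-\beta^2)^{-1}$. The value $m_1=1$ would give $H_1=H_0$, so $m_1\in\{0,2,4\}$. Hence $H_1\ge1+\beta^5H_0$, and $H_1-\beta H_0\ge1-\beta-\beta^3\ge0$.

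If $m_0=0$, then $H_0=1+\beta H_1$ and $m_1\le3$. Hence $H_1\ge1+\beta^4H_1$, and
$$H_1-\beta H_0=(1-\beta^2)H_1-\beta\ge\frac{1-\beta-\beta^3}{1+\beta^2}\ge0.\qquad∎$$

### 5.2. The number of components

Fix $\beta>\beta^*$. By Theorems 1 and 2, the least number of copies at which indexability can fail lies between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-2}$. Both orders occur.

Let $\Omega=\{0,1,2\}$, with 1 and 2 absorbing under both actions. From 0 the state moves to 1 with probability $\alpha$ under $a$ and $\alpha'$ under $b$, and otherwise moves to 2. The matrix of a nonempty word is that of its first letter, so $\varepsilon=2|\alpha-\alpha'|$. Let $0<\varepsilon<1$.

5.2.1. *Special case 1: $\alpha=0$ and $\alpha'=\varepsilon/2$.* Let $S$ consist of the states in which some component is at 1. Then
$$g^S(0,\ldots,0)=1-\frac{\beta}{1-\beta}\{1-(1-\varepsilon/2)^n\}.$$
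This is negative once $n\varepsilon>2\log\{\beta/(2\beta-1)\}$. The order $\varepsilon^{-1}$ in Theorem 1 is thus best possible.

5.2.2. *Special case 2: $\alpha=(1+\varepsilon)/2$ and $\alpha'=\frac12$.* The relative entropy of each row of $A$ with respect to the same row of $B$ is at most $\varepsilon^2$. Pinsker's inequality gives $\|A^{\otimes n}-B^{\otimes n}\|\le\varepsilon\sqrt{2n}$. Hence, for every $S$,
$$g^S\ge1-\frac{\beta\varepsilon\sqrt{2n}}{2(1-\beta)}.$$
The assembly is indexable for all rewards whenever $n\varepsilon^2\le2(1-\beta)^2$. The order $\varepsilon^{-2}$ in Theorem 2 is thus best possible.

### 5.3. Smaller discount rates and imperfect repair

Every law is completely indexable when $\beta\le\frac12$, since (2) gives $g^S\ge1-\beta/(1-\beta)$; compare Akbarzadeh and Mahajan (2022). Any improvement on this range already requires an exact identity.

**Theorem 5.** *A law is completely indexable at some rate $\beta>\frac12$ if and only if $AB^j=BA^k$ for some integers $j,k\ge0$.*

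*Proof.* Suppose that no such identity holds, and let $\beta>\frac12$. The fork $u=abbb\cdots$, $v=baaa\cdots$ has $\Gamma=1-\beta/(1-\beta)<0$. Its passive histories have matrices $AB^j$ and its active histories have matrices $BA^k$. Lemma 4 therefore applies with some $\delta>0$.

Conversely, suppose that $AB^j=BA^k$. Assemblies of copies inherit this identity, so it is enough to bound $g^S$ in terms of $j$, $k$ and $\beta$. Take $a$ in state $x$ and then follow $S$. The probability of being passive at all of the epochs $1,\ldots,j+1$ is at most $AB^j(x,S^c)$. Hence
$$\beta Aw^S(x)\ge\beta^{j+1}AB^j(x,S).$$
In the same way,
$$\beta Bw^S(x)\le\frac{\beta}{1-\beta}-\beta^{k+1}BA^k(x,S^c).$$
The two probabilities in these bounds sum to 1, so
$$g^S\ge\frac{1-2\beta}{1-\beta}+\beta^{1+\max(j,k)}.$$
The right-hand side is positive for all $\beta$ sufficiently near $\frac12$. ∎

To illustrate, consider a machine whose components are either working or failed. Under $b$, a working component fails with probability $p\in(0,1)$ and a failed one stays failed. Under $a$, each component is independently renewed with probability $1-q$, and is then working at the next epoch. Otherwise it moves as under $b$.

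If $q=0$, repair is perfect and the law is in $\mathcal F_1$. Machines of every size are then indexable for all rewards and all discount rates.

Now let $0<q<1$. Under $AB^j$, a failed component ends up working with probability $(1-q)(1-p)^j$. Under $BA^k$ this probability is 0 for $k=0$, equals $1-q$ for $k=1$, and exceeds $1-q$ for $k\ge2$. The only possible identity of the form in Theorem 5 is therefore $A=BA$. It fails, because $\det A=q(1-p)\ne0$ and $\det B=1-p$.

By the first part of the proof of Theorem 5, for every $\beta>\frac12$ all sufficiently large machines are nonindexable for some rewards which depend only on the action and the number of failed components. This is so however small the probability $q$ of an unsuccessful repair.
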